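# A Universal Law for the Loss of Dimension under Random Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents meet in random pairs and move their opinions towards each other, their disagreement shrinks exponentially. We determine what happens to its shape. Take $N$ agents with opinions in $\mathbb R^D$, whose initial coordinates are iid with a bounded density and a finite fourth moment. Uniformly chosen pairs replace their opinions by nontrivial convex combinations, with weights independent of the opinions. This covers the doubly stochastic interactions of Dagès and Bruckstein as well as standard gossip. We prove that after $t$ interactions per agent, with $1\ll t\ll\sqrt N$ and $D$ at least of order $N/t^2$, the number of principal components needed to explain a fixed fraction of the variance is of order $N/t^2$. The rescaled covariance spectrum has an explicit limit, given by the Lambert function when $D\gg N/t^2$, in which the interaction rule enters only through one constant. For invertible interactions satisfying a logarithmic moment condition, we also compute the first $o(N)$ Lyapunov exponents to second order and find a square-root edge.

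## 1. Introduction

Consider $N$ agents, each holding an opinion on $D$ issues. The opinions form a cloud of $N$ points in $\mathbb R^D$. From time to time two agents meet, and each moves to a point of the segment joining them. In the doubly stochastic model of Dagès and Bruckstein [10], the two new points are independent and uniform on the segment. In gossip algorithms, both agents move to the midpoint.

Such a cloud contracts to a point, and the usual question is how fast. We ask instead how many directions are needed to describe the disagreement that remains. If the issues are initially independent, the expected covariance of the cloud is a multiple of the identity at all times. A mean-square analysis therefore suggests that the cloud stays round.

In fact the cloud loses dimensions, although no issue and no agent is distinguished. The loss follows an explicit law, which is the same for all these interaction rules up to a change of the time unit.

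## 2. An overview of previous results

Mean-square convergence of pairwise averaging is classical [2, 6]. Dagès and Bruckstein [10] computed the mean-square rate of their rule and deduced bounds on the agreement time in every dimension. The spreading of a single initial spike is understood sharply [7, 8]. These works follow one vector. The shape of the cloud depends on many singular values of the product of the interaction matrices.

For a fixed influence matrix with a simple second eigenvalue, DeMarzo, Vayanos and Zwiebel [12] showed that disagreement becomes one-dimensional. Their mechanism is absent here, since all nontrivial eigenvalues of the expected interaction matrix coincide. Lyapunov exponents describe the almost sure rate of randomised consensus [13, 14], but are rarely computable. For products of $t$ dense Gaussian matrices, Newman's formula [15] puts the $k$-th exponent about $k/2N$ below the first, so the natural count of surviving directions is $N/t$. Cook and Derrida [9] studied exponents of sparse products by methods of statistical physics. We know of no published limit law for the singular values of long products of averaging matrices.

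We borrow two ideas. The first is the self-similar profile of the scalar mean-field equation, with its proof by contraction in a Fourier distance [3, 4, 5]. Proposition 4.3 is a known result of this theory, reproved here because we need uniform constants. The second is to view an isolated large value as splitting into fragments, as in [7, 8]. Our main new tool is a randomly weighted determinant that accounts exactly for this splitting, with errors controlled uniformly in the dimension.

## 3. Brief overview of results

The opinions $X_1,\dots,X_N\in\mathbb R^D$ evolve as follows.

1. At time $0$ the $ND$ coordinates are iid, with a fixed law that has a bounded density and a finite fourth moment. We normalise it to mean $0$ and variance $1$.
2. Each unordered pair meets at the times of an independent Poisson process of rate $1/N$. By time $t$, an agent has had about $t$ interactions.
3. When $i$ and $j$ meet, a fresh copy of an exchangeable pair $(U,V)\in[0,1]^2$ is drawn, and
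$$(X_i,X_j)\leftarrow\big((1-U)X_i+UX_j,\ VX_i+(1-V)X_j\big).$$

The law of $(U,V)$ is called the *rule*. We always assume that $w=\mathbb E[U(1-U)]>0$. Each rule has a constant $\kappa>0$, given in Definition 4.4. It equals $1/(9\sqrt3)$ for the doubly stochastic rule and $(1-\ln2)/(3\sqrt2)$ for the midpoint rule. Put
$$n=\frac{32N}{9\kappa^2t^2},\qquad G_k=\frac{\Gamma((k+3)/2)}{\Gamma(k/2)},\qquad G_0=0 .$$
For the doubly stochastic rule, $n=864N/t^2$. Our main results are the following.

- **A universal spectrum (Theorem 6.3).** Let $t\to\infty$, $t=o(\sqrt N)$ and $D/n\to\infty$. Let $\pi_1\ge\pi_2\ge\cdots$ be the shares of the variance carried by the principal components. For every rule and every $\gamma>0$,
$$\sum_l\frac{\pi_l}{1+\gamma n\pi_l}\longrightarrow\frac{W(\sqrt\gamma)^2}{\gamma}\quad\text{in probability},$$
where $W$ is the inverse of $x\mapsto xe^x$. There is also an explicit limit when $D/n$ tends to a positive constant.
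- **The effective dimension (Corollary 6.4).** In the same regimes, the number of components needed to explain a fixed fraction of the variance is asymptotic to a constant times $N/t^2$.
- **The edge of the Lyapunov spectrum (Theorem 6.5).** If $\mathbb E\ln^2|1-U-V|<\infty$ and $k=o(N)$, the $k$-th exponent of the disagreement is $-w-(\kappa+o(1))(G_k-G_{k-1})/\sqrt N$.

All three follow from one estimate on $k$-dimensional volumes, Theorem 6.2.

Constants $c,C>0$ depend only on a fixed lower bound $w_0>0$ for $w$ and, in Section 6, on the initial law. In Sections 4 and 5, the rule may vary along a sequence of systems provided $w\ge w_0$.

## 4. The dual system and the 1-dimensional case

Write the opinions as the rows of a matrix. Then $X(t)=M_tX(0)$, where $M_t$ is a product of iid stochastic matrices. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors of sum zero.

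**Proposition 4.1.** *Run two coupled rules on the same meetings, with iid pairs $(P,\tilde P)$ of interaction matrices whose law is invariant under relabelling the agents. Then*
$$\mathbb E[\Pi M_t\tilde M_t^T\Pi]=e^{-2\hat at}\,\Pi,\qquad \hat a=\tfrac14\mathbb E\operatorname{tr}\Pi(I-P\tilde P^T).$$
*When $\tilde P=P$, the rate $\hat a$ equals $a:=w+\mathbb E(U-V)^2/(2N)$.*

*Proof.* Since $P$ fixes constant vectors, $\Pi P=\Pi P\Pi$. The matrix $\mathbb E[\Pi P\tilde P^T\Pi]$ commutes with permutations, so it is a multiple of $\Pi$. Taking traces shows that the multiple is $1-4\hat a/(N-1)$. Iterate, and average over the number of interactions, which is Poisson with mean $(N-1)t/2$. The value of $a$ is a direct computation. ∎

**Definition 4.2.** A *dual system* consists of vectors $x_1(t),\dots,x_N(t)\in\mathbb R^k$ of sum zero. Between meetings $\dot x_i=ax_i$, and at a meeting
$$(x_i,x_j)\leftarrow\big((1-U)x_i+Vx_j,\ Ux_i+(1-V)x_j\big).$$
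We write $\mathcal G$ for its generator and $\Sigma(x)=\sum_ix_ix_i^T$.

In matrix form $x(t)=e^{at}M_t'x(0)$. Reversing the order of the factors shows that $M_t'$ has the law of $M_t^T$ for each $t$. By Proposition 4.1, $\Sigma(x(t))$ is a martingale.

Fix $p=5/2$ and put $\psi=1-\mathbb E[U^p+(1-U)^p]$. For $0<u<1$, the function $s\mapsto1-u^s-(1-u)^s-su(1-u)$ is strictly concave and vanishes at $s=2$ and $s=3$. Its value at $p$ is thus positive and continuous in $u$, so
$$\psi\ge pw+c.\tag{4.1}$$
For real $u,v$, a Taylor expansion around the one of larger modulus gives
$$|u+v|^p\le|u|^p+|v|^p+p(|u|^{p-2}+|v|^{p-2})uv+C|uv|^{p/2}.\tag{4.2}$$

**Proposition 4.3.** *There is a unique $C^1$ function $\phi$ with $|\phi|\le1$ and $\phi(\xi)=1-\xi^2/2+O(|\xi|^p)$ such that*
$$\phi(\xi)-w\xi\phi'(\xi)=\mathbb E[\phi((1-U)\xi)\,\phi(V\xi)].\tag{4.3}$$
*It is the characteristic function of a symmetric variable $Y_*$ with $\mathbb EY_*^2=1$ and $\mathbb E|Y_*|^p\le C$. The law of $Y_*$ is weakly continuous in the rule.*

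*Proof.* Let $\tau$ be an independent exponential variable of mean $1$. By differentiating $e^{-s}\phi(e^{ws}\xi)$ in $s$, we see that (4.3) is equivalent to
$$\phi(\xi)=\mathbb E[\phi(e^{w\tau}(1-U)\xi)\,\phi(e^{w\tau}V\xi)].$$
On functions bounded by $1$, the right side contracts the distance $\sup_\xi|f-\tilde f|/|\xi|^p$ by the factor $\theta=(1-\psi)/(1-pw)\le1-c$. This proves uniqueness.

On laws, the same map is $Y\mapsto e^{w\tau}((1-U)Y+VY')$, with $Y'$ an independent copy. It preserves symmetric laws of variance $1$. By (4.2), it sends a $p$-th moment $m$ to at most $\theta m+C$. Its iterates from a Gaussian therefore converge to the required law. If the rules converge, the moment bound gives tightness, and uniqueness identifies every limit point. ∎

**Definition 4.4.** The constant of the rule is
$$\kappa=2\sqrt2\int_0^\infty\mathbb E\big[(1-\phi((1-U)\xi))(1-\phi(V\xi))\big]\frac{d\xi}{\xi^4}.$$

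The integrand is at most $\min(1/4,4\xi^{-4})$, so $\kappa$ is bounded and continuous in the rule. It is positive because $\mathbb E[(1-U)V]\ge w>0$. Explicit values are computed in Section S3.

**Proposition 4.5.** *Let $y(t)$ be a dual system with $k=1$. Put $\sigma_t^2=\frac1N\sum y_i(t)^2$ and $m_t=\frac1N\sum|y_i(t)|^p$. Suppose that $N,T\to\infty$, $\sigma_0=1$ and $\ln\mathbb Em_0=o(T)$. Then the quadratic Wasserstein distance between the empirical law of $y(T)$ and the law of $Y_*$ dilated by $\sigma_T$ tends to $0$ in probability.*

*Proof.* We first bound moments. When (4.2) is summed over all ordered pairs of agents, its mixed terms cancel because $\sum y_i=0$. The diagonal contributes $O(m/N)$ to the generator. Thus, for large $N$,
$$\mathcal Gm\le(pw-\psi+C/N)m+C\sigma^p\le-cm+C\sigma^p .$$
The martingale $\sigma_t^2$ ever exceeds $L$ with probability at most $1/L$. If $\tau_L$ is the first such time, then $\mathbb E[m_t;\tau_L>t]\le e^{-ct}\mathbb Em_0+CL^{p/2}$. Hence for every $\eta>0$ there is $K$ such that
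$$\limsup\mathbb P(m_{T-s}>K)\le\eta\quad\text{for every fixed }s\ge0.\tag{4.4}$$

Now condition on the state at time $T-s$, assume $m_{T-s}\le K$, and write $\sigma=\sigma_{T-s}$. For $0\le r\le s$, let $f_r$ be the empirical characteristic function of $e^{-ar}y(T-s+r)$. The drift of $f_r(\xi)$ is
$$\mathbb E_{U,V}[f_r((1-U)\xi)f_r(V\xi)]-f_r(\xi)+O(1/N),$$
and its martingale part has variance $O(r/N)$, uniformly in $\xi$. By (4.3), $\phi(\sigma e^{-wr}\xi)$ solves the same equation without these errors. So $d_r(\xi)=\mathbb E|f_r(\xi)-\phi(\sigma e^{-wr}\xi)|$ satisfies
$$d_r(\xi)\le CKe^{-r}|\xi|^p+\int_0^re^{-(r-r')}\,\mathbb E[d_{r'}((1-U)\xi)+d_{r'}(V\xi)]\,dr'+C_sN^{-1/2}.$$
Iterating this inequality gives $d_r(\xi)\le CK|\xi|^pe^{-\psi r}+2e^rC_sN^{-1/2}$. By (4.1), the empirical characteristic function of $y(T)$ differs in mean from $\phi(\sigma\xi)$ by at most $CK|\xi|^pe^{-cs}+o(1)$.

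Laws with $p$-th moment at most $CK$ form a compact set in the Wasserstein distance. On this set, $\int|\hat\mu-\hat\nu|e^{-|\xi|}d\xi$ defines the same topology. Use (4.4) at times $T-s$ and $T$, and choose $s$ large. The empirical law of $y(T)$ is then close to the law of $\sigma Y_*$ with probability close to $1$. In particular $\sigma_T$ is close to $\sigma$, which completes the proof. ∎

We next introduce the functional that will measure the loss of volume. For a $C^2$ function $f(y,y')$ of two vectors, with mixed derivative $f_{12}=\nabla_1\nabla_2f$, put
$$f^\circ(y,y')=\int_0^1\!\!\int_0^1y^T\big[f_{12}(ry,sy')-f_{12}(ry,0)-f_{12}(0,sy')+f_{12}(0,0)\big]y'\,dr\,ds .$$
This is what remains of $f$ after its affine Taylor part at $0$ is removed in each variable. If $f_{12}$ is $L$-Lipschitz, the bracket has norm at most $2L\min(|y|,|y'|)$.

**Definition 4.6.** Let $q(u,v)=(|u+v|^3)^\circ$. For a random vector $Y$ with independent copy $Y'$, let
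$$J(Y)=\mathbb E\,q((1-U)Y,VY').$$
A family $(y_i)_{i\le N}$ is viewed as a random vector by choosing $i$ uniformly.

**Proposition 4.7.** *The following hold, with $C$ independent of $k$.*

(a) $|J(Y)-J(\tilde Y)|\le C\|Y-\tilde Y\|_{3/2}(\|Y\|_{3/2}+\|\tilde Y\|_{3/2})^2$. *In particular $|J(Y)|\le C\|Y\|_2^3$.*

(b) $J(Y)=\sqrt\pi\,G_k\,\mathbb E_\omega J(\omega\cdot Y)$, *where $\omega$ is uniform on the unit sphere of $\mathbb R^k$.*

(c) $J(Y_*)=3\sqrt2\,\kappa/\pi$.

*Proof.* The Hessian of $|y|^3$ is Lipschitz with an absolute constant. Hence $|\nabla_uq|\le C|v|\min(|u|,|v|)\le C|u|^{1/2}|v|^{3/2}$, and symmetrically in $v$. Hölder's inequality gives (a).

Part (b) follows from $|y|^3=\sqrt\pi\,G_k\,\mathbb E_\omega|\omega\cdot y|^3$.

For real $u$ we have $|u|^3=\frac{12}\pi\int_0^\infty(\cos\xi u-1+\xi^2u^2/2)\xi^{-4}d\xi$. Therefore
$$q(u,v)=\frac{12}\pi\int_0^\infty\operatorname{Re}\big[(e^{i\xi u}-1-i\xi u)(e^{i\xi v}-1-i\xi v)\big]\frac{d\xi}{\xi^4},$$
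and taking expectations gives (c). ∎

## 5. The $k$-dimensional case

A *frame* is a finite family of vectors spanning $\mathbb R^k$. Its *leverages* are $\ell_i=x_i^T\Sigma^{-1}x_i$. They lie in $[0,1]$ and sum to $k$.

We wish to follow $\ln\det\Sigma(x(t))$. Its drift is sensitive to rare agents of large leverage, which a law of large numbers does not describe. We remove this sensitivity by inserting random weights.

**Definition 5.1.** Let $Z_i$ be iid reciprocals of $\chi^2$ variables with three degrees of freedom, independent of everything else. For a frame $x$, put
$$B=\sum_iZ_ix_ix_i^T,\qquad\Phi(x)=\mathbb E_Z\ln\det B,\qquad H(x)=\ln\det\Sigma(x)-\Phi(x).$$
We write $|v|_B^2=v^TB^{-1}v$.

The density of $Z$ is $(2\pi)^{-1/2}z^{-5/2}e^{-1/(2z)}$. Thus $\mathbb EZ=1$, all moments of real order below $3/2$ are finite, and
$$L(r):=\mathbb Ee^{-r^2Z/2}=(1+r)e^{-r}\qquad(r\ge0).$$
The function $L$ is the Fourier transform of the profile found in [3].

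**Proposition 5.2.** *For every frame:*

(a) $\mathbb E|v|_B^4\le15\,(v^T\Sigma^{-1}v)^2$. *This remains true if some weights $Z_i$ are replaced by $1$.*

(b) *Splitting $x_i$ into the two vectors $(1-u)x_i$ and $ux_i$ changes $\Phi$ by exactly $-2u(1-u)\mathbb E[Z_i|x_i|_B^2]$. The numbers $Z_i|x_i|_B^2$ lie in $[0,1]$ and sum to $k$.*

(c) $0\le H(x)\le C\sum_i\ell_i^{3/2}$.

*Proof.* (a) Write $v=\sum c_ix_i$ with $c_i=x_i^T\Sigma^{-1}v$, so that $\sum c_i^2=v^T\Sigma^{-1}v$. Cauchy–Schwarz gives $|v|_B^2\le\sum c_i^2/Z_i$. Apply Jensen's inequality and $\mathbb EZ^{-2}=15$.

(b) The explicit form of $L$ gives $L(ur)L((1-u)r)=L(r)-u(1-u)rL'(r)$. This says that
$$\mathbb Ef(u^2Z_1+(1-u)^2Z_2)-\mathbb Ef(Z)=-2u(1-u)\,\mathbb E[Zf'(Z)]$$
for $f(z)=e^{-sz}$. Frullani's integral extends the identity to $f(z)=\ln(b+z)$ with $b\ge0$. Apply it conditionally on the other weights, since $\det B$ is affine in $Z_i$ with nonnegative coefficients. The numbers $Z_i|x_i|_B^2$ are the leverages of the frame $(\sqrt{Z_i}x_i)$.

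(c) The lower bound is Jensen's inequality. For the upper bound, change the weights from $1$ to $Z_i$ one at a time. Step $i$ adds $\ln(1+(Z_i-1)r_i)$ to the log-determinant. Here $r_i\in[0,1]$ is independent of $Z_i$, and $\mathbb Er_i^{3/2}\le C\ell_i^{3/2}$ by (a). It remains to check that $\mathbb E\ln(1+(Z-1)r)\ge-Cr^{3/2}$. For $r\le1/2$, use $\ln(1+u)\ge u-C\min(u^2,|u|)$ and the tail of $Z$. For $r>1/2$, use $1+(Z-1)r\ge\min(1,Z)$. ∎

For the rest of this section, let $\rho=k/N\le1/2$ and assume
$$\mathbb E\ln^2|1-U-V|\le\rho^{-1/2}.\tag{5.1}$$
Interactions are then almost surely invertible, so a dual system started from a frame remains a frame. Put $\beta=\sqrt{2\pi}/3$.

**Proposition 5.3.** *At every frame of $N$ vectors with sum zero:*

(a) $\mathcal G\Phi=-\beta N\,\mathbb E_ZJ(B^{-1/2}x)+O\big(\sqrt\rho\sum\ell_i^{3/2}+k\rho^{3/5}\big)$, *and $|\mathcal G\Phi|\le Ck\sqrt\rho$.*

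(b) *The martingale part of $\Phi$ accumulates variance at rate at most $C\sum\ell_i^2+Ck\sqrt\rho$.*

(c) $\mathcal G\ln\det\Sigma\le-c\sum\ell_i^2+Ck\rho$.

*Proof.* The complete proof is in Sections S1 and S2. Its idea is to compare a meeting of $i$ and $j$ with separate splittings of $x_i$ and $x_j$. By Proposition 5.2(b), the splittings cancel the deterministic growth up to $O(\rho)$. The quadratic part of the difference cancels because the vectors sum to zero. The next term is cubic, because of the tail of $Z$, and it gives $J$. ∎

**Proposition 5.4.** *Let $x(0)=\Pi\,\Xi/\sqrt{N-1}$, where $\Xi$ is an $N\times k$ standard Gaussian matrix. For all $t\ge0$,*
$$\mathbb EH(x(t))\le Ck\rho^{1/4},\qquad\mathbb E\int_0^t\sum_i\ell_i^2\,ds\le Ck\sqrt\rho\,(1+t).$$

*Proof.* Initially, $\ell_i$ is the squared length of the projection of a unit vector onto a uniform $k$-dimensional subspace of the zero-sum space. So $\mathbb E\ell_i^2\le C\rho^2$, and $\mathbb EH(x(0))\le Ck\sqrt\rho$ by Proposition 5.2(c). Proposition 5.3 gives
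$$\frac d{dt}\mathbb EH\le-c\,\mathbb E\sum\ell_i^2+Ck\sqrt\rho .$$
Since $H\ge0$, integration gives the second bound. Also $H^2\le Ck\sum\ell_i^2$, by Proposition 5.2(c) and Cauchy–Schwarz. Hence $h=\mathbb EH/k$ satisfies $h'\le-ch^2+C\sqrt\rho$, which gives the first bound. ∎

**Proposition 5.5.** *Suppose that $\rho\to0$ and $\mathbb EH(x(0))=o(k)$. Then, at time $T=\rho^{-1/4}$,*
$$\mathbb E\left|\beta NJ(B^{-1/2}x(T))-\frac{2\kappa G_k}{\sqrt N}\right|=o(k\sqrt\rho).$$

*Proof.* Both $H$ and $J(B^{-1/2}x)$ are invariant under invertible linear maps of $\mathbb R^k$. So we may assume $\Sigma(x(0))=I$. Write $x,\Sigma,B$ for the values at time $T$, and put $y=B^{-1/2}x$. We first remove the factor $B^{-1/2}$, and then reduce to one dimension.

We have $\mathbb EB=\mathbb E\Sigma=I$. Therefore
$$\mathbb E\operatorname{tr}(B-I-\ln B)=-\mathbb E\Phi(x(T))\le\mathbb EH(x(0))+CTk\sqrt\rho=o(k).$$
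The same bound holds for $\Sigma$, because $H\ge0$. Since $(\sqrt b-1)^2\le b-1-\ln b$, we obtain in Frobenius norm
$$\mathbb E\|B^{1/2}-I\|_F^2+\mathbb E\|\Sigma^{1/2}-I\|_F^2=o(k).\tag{5.2}$$
Now $\sum Z_i|y_i-x_i|^2=\|B^{1/2}-I\|_F^2$. Hölder's inequality and $\mathbb EZ^{-3}<\infty$ give $\mathbb E\frac1N\sum|y_i-x_i|^{3/2}=o(\rho^{3/4})$. Since $\mathbb E\|x\|_2^2=\rho$, Proposition 4.7(a) shows that $(J(y)-J(x))/\rho^{3/2}\to0$ in probability.

Let $\omega$ be an independent uniform unit vector. The scalar dual system $y^\omega(t)=\sqrt N\,\omega\cdot x(t)$ has $\sigma_0=1$ and
$$\mathbb Em_0\le\frac CN\,\mathbb E\sum_i(\ell_i(0)/\rho)^{p/2}\le C\rho^{1-p/2}.$$
By (5.2), $\sigma_T=|\Sigma^{1/2}\omega|\to1$ in probability. Propositions 4.5 and 4.7(a) therefore give $J(y^\omega(T))-J(Y_*)\to0$ in probability.

We may average this over $\omega$. Indeed, $\mathbb E_\omega|J(y^\omega(T))|^{4/3}\le C(\operatorname{tr}\Sigma/k)^2$, and $\operatorname{tr}\Sigma/k$ has mean $1$. By Proposition 4.7(b,c),
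$$\beta NJ(x)=\frac{\beta\sqrt\pi\,G_k}{\sqrt N}\,\mathbb E_\omega J(y^\omega(T))=\frac{G_k}{\sqrt N}\,(2\kappa+o_{\mathbb P}(1)).$$
As $G_k\asymp k^{3/2}$, this proves the claim in probability. Finally, Propositions 4.7(a) and 5.2(a) bound the moment of order $4/3$ of $J(y)/\rho^{3/2}$. This gives convergence in mean. ∎

## 6. The $D$-dimensional opinion cloud

Let $\bar X$ be the mean opinion. Define the normalised covariance
$$\mathcal C_t=\frac{e^{2at}}{(N-1)D}\sum_i(X_i-\bar X)(X_i-\bar X)^T=\frac1DX(0)^TA_tX(0),\qquad A_t=\frac{e^{2at}}{N-1}M_t^T\Pi M_t .$$
By Proposition 4.1, $\mathbb E\,\mathcal C_t=I/D$. Write $e_k$ for the $k$-th elementary symmetric function of the eigenvalues of a matrix.

**Proposition 6.1.** *Let $A$ be a deterministic positive semidefinite $N\times N$ matrix of rank at least $k$, and let $k\le D$. Then*
$$\mathbb E\left|\ln\frac{e_k(X(0)^TAX(0))}{k!\binom Dke_k(A)}\right|\le C\sqrt k .$$

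*Proof.* Call the ratio $R$. By the Cauchy–Binet formula, $R$ is a convex combination, with deterministic coefficients, of variables $\det(O^TX_S)^2/k!$. Here $O$ has $k$ orthonormal columns and $X_S$ consists of $k$ columns of $X(0)$.

Exposing the columns one at a time gives $\det(O^TX_S)^2=\prod_{j=1}^kd_j^2$. Conditionally on the columns already exposed, $d_j$ is the length of the projection of a fresh column onto a subspace of dimension $j$. So $d_j^2$ has conditional mean $j$ and variance at most $Cj$. In particular $\mathbb ER=1$.

A linear combination, with coefficient vector of length one, of independent variables with densities at most $K$ has density at most $\sqrt2K$ [16, Theorem 1.2]. Hence $\mathbb P(d_j\le r)\le Cr$. Chebyshev's inequality also gives $\mathbb P(d_j^2<j/2)\le C/j$. Thus
$$\mathbb E\ln(d_j^2/j)\ge-2\,\mathbb E|d_j^2/j-1|-C\int_0^\infty\min(1/j,\sqrt j\,e^{-s/2})\,ds\ge-Cj^{-1/2}.$$
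Concavity gives $\mathbb E\ln R\ge-C\sqrt k$, while $\mathbb E\ln^+R\le\mathbb ER=1$. ∎

**Theorem 6.2.** *For every $\eta>0$ there are $\rho_0,C_\eta>0$ with the following property. Suppose that $w\ge w_0$, $1\le k\le\min(D,\rho_0N)$, and (5.1) holds. Then, for all $t\ge0$,*
$$\mathbb E\left|\ln\frac{e_k(\mathcal C_t)}{e_k(I/D)}+\frac{2\kappa G_kt}{\sqrt N}\right|\le C_\eta+\eta k\left(1+t\sqrt{k/N}\right).$$
*The same bound holds with the logarithm replaced by $\ln(k!\,e_k(A_t))$.*

*Proof.* By Proposition 6.1, the two logarithms differ in mean by at most $C\sqrt k$. Take the dual system of Proposition 5.4. Its matrix $\Sigma(x(t))$ equals $\Xi^TA_t'\Xi$, where $A_t'$ is independent of $\Xi$ and its spectrum has the law of that of $A_t$. By Proposition 6.1 with Gaussian entries and $D=k$, it suffices to prove the bound for $\ln\det\Sigma(x(t))$.

Write
$$\ln\det\Sigma(x(t))=H(x(t))+\Phi(x(0))+\int_0^t\mathcal G\Phi(x(s))\,ds+\mathcal M_t,$$
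where $\mathcal M$ is a martingale. Propositions 5.3(b) and 5.4 give
$$\mathbb EH(x(t))\le Ck\rho^{1/4},\qquad\mathbb E\mathcal M_t^2\le Ck\sqrt\rho\,(1+t).$$
Since $k!\,e_k(A_0)=\prod_{j<k}(1-j/(N-1))$, we also have $\mathbb E|\Phi(x(0))|\le C\sqrt k+Ck\rho^{1/4}$.

It remains to compare the integrand with $-2\kappa G_k/\sqrt N$. The times $s\le T=\rho^{-1/4}$ contribute at most $Ck\rho^{1/4}$. For $s>T$, apply Proposition 5.5 from time $s-T$. Its hypothesis holds uniformly in $s$ by Proposition 5.4. So the main term in Proposition 5.3(a) differs in mean from $-2\kappa G_k/\sqrt N$ by $o(k\sqrt\rho)$, uniformly as $\rho\to0$. By Cauchy–Schwarz and Proposition 5.4, the error term in Proposition 5.3(a) contributes at most $Ck\rho^{3/5}(1+t)$.

Choose $\rho_0$ small, and absorb the square roots using $C\sqrt u\le C_\eta+\eta u/4$. ∎

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $\mathcal C_t$, and let $\pi_l=\alpha_l/\operatorname{tr}\mathcal C_t$. The next theorem holds for every rule, including non-invertible ones. Its proof shows that the shares $\pi_l$ are defined with probability tending to $1$.

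**Theorem 6.3.** *Fix a rule with $w>0$. Suppose that $t\to\infty$, $t=o(\sqrt N)$ and $D/n\to\delta\in(0,\infty]$. Then $\sum_l\pi_l\,\boldsymbol\delta_{n\pi_l}$ converges weakly, in probability, to a probability measure $\nu_\delta$ on $(0,\infty)$. This measure does not depend on the rule, and is determined by*
$$\int\frac{\nu_\delta(du)}{1+\gamma u}=\frac x\gamma,\qquad\text{where }\gamma=\frac{x\,e^{2\sqrt x}}{1-x/\delta},\quad0<x<\delta .\tag{6.1}$$
*For $\delta=\infty$, this means $x=W(\sqrt\gamma)^2$.*

*Proof.* We first make the interactions invertible. Let $\zeta$ be an independent uniform variable on $[0,1]$, and put $(\tilde U,\tilde V)=(1-t^{-2}\zeta)(U,V)$. If $U+V<1/2$, then $1-\tilde U-\tilde V\ge1/2$. Otherwise it is conditionally uniform on an interval of length at least $t^{-2}/2$. Hence $\mathbb E\ln^2|1-\tilde U-\tilde V|\le C\ln^2t$. Also $\tilde\kappa\to\kappa$.

Run both rules with the same meetings and initial opinions. Write $\mathcal C_t=Y^TY$ with $Y=e^{at}\Pi X(t)/\sqrt{(N-1)D}$, and define $\tilde Y$ likewise. The rates $a,\tilde a,\hat a$ of Proposition 4.1 differ by $O(t^{-2})$, so
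$$\mathbb E\|Y-\tilde Y\|_F^2=2-2e^{(a+\tilde a-2\hat a)t}\to0 .$$
The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $\mathbb E\sum|\alpha_l-\tilde\alpha_l|\to0$.

Fix $x\in(0,\delta)$ and let $k=\lfloor xn\rfloor$. Then $k\to\infty$ and $\sqrt{N/k}\asymp t$, so the modified rule satisfies (5.1). Since $G_k\sim(k/2)^{3/2}$, the definition of $n$ gives $2\tilde\kappa G_kt/\sqrt N\sim\frac43nx^{3/2}$. Theorem 6.2 and Stirling's formula yield, in probability,
$$\frac1n\ln\big(n^ke_k(\tilde{\mathcal C}_t)\big)\to f(x):=-x\ln x-(\delta-x)\ln(1-x/\delta)-\tfrac43x^{3/2}.$$
For $\delta=\infty$, read $-(\delta-x)\ln(1-x/\delta)$ as $x$.

By passing to subsequences, we may assume almost sure convergence at all rational $x$. Newton's inequalities make $\ln e_k$ concave in $k$, so the convergence is locally uniform. For $\gamma>0$, the strictly concave function $x\ln\gamma+f(x)$ has its maximum at the point $x_\gamma$ given by (6.1). By concavity, the terms $(\gamma n)^ke_k$ decrease geometrically once $k/n$ leaves a neighbourhood of $x_\gamma$. Therefore
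$$\frac1n\sum_l\ln(1+\gamma n\tilde\alpha_l)=\frac1n\ln\sum_k(\gamma n)^ke_k(\tilde{\mathcal C}_t)\to x_\gamma\ln\gamma+f(x_\gamma).$$
The left side is concave in $\gamma$, and the limit has derivative $x_\gamma/\gamma$. So the derivatives converge. Since $\alpha\mapsto\alpha/(1+\gamma n\alpha)$ is $1$-Lipschitz, we can return to the original rule and obtain
$$\sum_l\frac{\alpha_l}{1+\gamma n\alpha_l}\to\frac{x_\gamma}\gamma\quad\text{in probability}.$$

The limit tends to $1$ as $\gamma\to0$. Together with $\mathbb E\sum\alpha_l=1$, this forces $\sum\alpha_l\to1$ in probability, so we may replace $\alpha_l$ by $\pi_l$. The constants and the functions $(1+\gamma u)^{-1}$ span a dense subspace of $C[0,\infty]$. The measures therefore converge on $[0,\infty]$. Letting $\gamma\to0$ and $\gamma\to\infty$ shows that the limit has no mass at either endpoint. ∎

For $\delta=\infty$, Stieltjes inversion gives the density of $\nu_\infty$ in parametric form. It equals $\frac2\pi b^2\tan b$ at the point $u=b^{-2}\cos^2b\;e^{-2b\tan b}$, for $0<b<\pi/2$.

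**Corollary 6.4.** *Fix $r\in(0,1)$, and let $d_r$ be the least $m$ with $\pi_1+\dots+\pi_m\ge r$. Under the assumptions of Theorem 6.3, $d_r/n$ converges in probability to a finite positive constant that depends only on $r$ and $\delta$.*

*Proof.* Let $Q_N$ and $Q$ be the decreasing quantile functions of $\sum\pi_l\boldsymbol\delta_{n\pi_l}$ and $\nu_\delta$. Then $d_r=\lceil n\int_0^rds/Q_N(s)\rceil$. Quantiles converge at the continuity points of $Q$, and $Q$ is positive and finite on $(0,1)$. Monotonicity and dominated convergence give the limit $\int_0^rds/Q(s)$. ∎

Finally we let $t\to\infty$ first. By Oseledets' theorem, the $k$-th largest singular value of $\Pi M_t$ has a deterministic almost sure exponential rate $\lambda_k$.

**Theorem 6.5.** *Fix a rule with $w>0$ and $\mathbb E\ln^2|1-U-V|<\infty$. If $N\to\infty$ and $1\le k=o(N)$, then*
$$\lambda_k=-w-(\kappa+o(1))\frac{G_k-G_{k-1}}{\sqrt N}.$$
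*If also $k\to\infty$, then $\lambda_k+w\sim-\frac{3\kappa}{4\sqrt2}\sqrt{k/N}$.*

*Proof.* Divide the estimate for $\ln(k!\,e_k(A_t))$ in Theorem 6.2 by $2t$, and let $t\to\infty$. This gives
$$\sum_{l\le k}(\lambda_l+a)=-(\kappa+o(1))G_k/\sqrt N ,$$
where $a=w+O(1/N)$. For bounded $k$, subtract consecutive sums. For $k\to\infty$, the exponent $\lambda_k$ lies between the averages of the exponents with indices in $((1-\epsilon)k,k]$ and in $(k,(1+\epsilon)k]$. Use $G_k\sim(k/2)^{3/2}$ and let $\epsilon\to0$. Stirling's expansion gives $G_k-G_{k-1}\sim\frac34(k/2)^{1/2}$, so the two formulas agree. ∎

## 7. Open problems

Our proof uses the complete graph through the cancellation $\sum_jx_j=0$. It would be interesting to know whether the exponent $2$ in $N/t^2$ survives on expanders of bounded degree. State-dependent interactions, such as bounded confidence [11] or the circle model of [10], are also not covered.

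Some invertibility assumption is needed in Theorem 6.5, since the midpoint rule reaches exact agreement when $N$ is a power of two. We do not know the weakest sufficient one.

## 8. Conclusion

For uniformly chosen pairs, state-independent weights and sufficiently many independent issues, averaging leaves of order $N/t^2$ significant directions of disagreement throughout $1\ll t\ll\sqrt N$. The variance is distributed among them according to the same law for doubly stochastic interactions, for gossip, and for every other rule with $w>0$. The expected covariance, which stays isotropic, shows none of this.

---

# Supplementary materials

## S1. Estimates for one interaction

For at most three vectors $\mathbf y=(y_l)$ in $\mathbb R^k$, put $F(\mathbf y)=\mathbb E\ln\det(I+\sum Z_ly_ly_l^T)$. Define
$$\Delta(y,y')=\mathbb E\Big[F\big((1-U)y+Vy',\,Uy+(1-V)y'\big)-F\big((1-U)y,Uy,y'\big)-F\big(y,Vy',(1-V)y'\big)+F(y,y')\Big].$$
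This function is symmetric, and vanishes if $y=0$ or $y'=0$. For a positive definite $B$, let $\Delta_B(y,y')=\Delta(B^{-1/2}y,B^{-1/2}y')$.

**Lemma S1.** *With constants independent of $k$, and for $z\ge0$,*
$$|\Delta(y,y')|\le C|y||y'|,\tag{S1}$$
$$\big|\Delta^\circ(y,y')+\beta\,\mathbb E[q((1-U)y,Vy')+q(Uy,(1-V)y')]\big|\le C(|y||y'|)^{8/5},\tag{S2}$$
$$|\Delta_{B+zvv^T}(y,y')-\Delta_B(y,y')|\le Cz\,|v|_B^2\,|y|_B\,|y'|_B.\tag{S3}$$

*Proof.* Let $\mathsf u$ be a matrix with at most three columns $u_l$, and write
$$g(\mathsf u)=\ln\det(I+\mathsf{uu}^T)=\ln\det(I+K),\qquad K=\begin{pmatrix}0&\mathsf u\\-\mathsf u^T&0\end{pmatrix}.$$
Since $K$ is skew-symmetric, $\|(I+K)^{-1}\|\le1$. Variations of $K$ have rank at most six. So the derivatives of $g$ of each positive order are bounded independently of $k$. As $F(\mathbf y)=\mathbb Eg((\sqrt{Z_l}y_l)_l)$ and $\mathbb EZ<\infty$, the Hessian of $F$ is bounded. A function vanishing on both axes is the double integral of its mixed derivative. This proves (S1).

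The derivative of $\Delta_{B+zvv^T}$ in $z$ is the same four-term combination, with $F$ replaced by $\mathbb E\,v^T(B+zvv^T+\sum Z_ly_ly_l^T)^{-1}v$. Change coordinates so that $B+zvv^T=I$. The matrix $(I+\mathsf{uu}^T)^{-1}$ is a block of $(I+K)^{-1}$, so its second derivatives are bounded. The argument for (S1) now bounds the $z$-derivative by $C|v|_B^2|y|_B|y'|_B$, since these norms decrease as $B$ increases. This proves (S3).

For (S2), put $F_0(\mathbf y)=\sum_l(|y_l|^2-\beta|y_l|^3)$. We claim that
$$\nabla^2F\text{ is $C$-Lipschitz},\qquad\|\nabla^2F(\mathbf y)-\nabla^2F_0(\mathbf y)\|\le C|\mathbf y|^{3/2}.\tag{S4}$$
Given the first assertion, the second needs to be checked only for $|\mathbf y|\le1$.

*One vector.* Frullani's integral gives $F(y)=h(|y|)$, where
$$h(r)=2\int_0^\infty e^{-s^2/2}(1-L(rs))\frac{ds}s=r^2-\beta r^3+O(r^4).$$
The function $h$ is smooth on $[0,\infty)$, with bounded derivatives of each positive order. With $r=|y|$, the Hessian of $h(|y|)$ is
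$$\mathsf H(y)=\frac{h'(r)}rI+\Big(h''(r)-\frac{h'(r)}r\Big)\frac{yy^T}{r^2}.$$
Both coefficients are Lipschitz, and the second vanishes at $0$. So $\mathsf H$ is bounded and Lipschitz, and $\mathsf H(y)=\nabla^2F_0(y)+O(|y|^2)$.

*Diagonal blocks.* Conditioning on the other weights gives $\nabla_1^2F=\mathbb E[R\,\mathsf H(Ry_1)R]$, where $R=(I+\sum_{l\ne1}Z_ly_ly_l^T)^{-1/2}$. We have $\|R\|\le1$ and $\mathbb E\|R-I\|\le|\mathbf y|^2$. This block is therefore Lipschitz in $y_1$, and equals $\mathsf H(y_1)+O(|\mathbf y|^2)$ for $|\mathbf y|\le1$.

*Mixed derivatives.* A third derivative involving at least two different vectors carries a weight such as $Z_1\sqrt{Z_2}$, which is integrable. These derivatives are bounded, which completes the Lipschitz claim. Since $g(\mathsf u)=\sum|u_l|^2+O(|\mathsf u|^4)$ and its derivatives are bounded,
$$\|\nabla_1\nabla_2g\|\le C\min(1,|\mathsf u|^2)\le C|\mathsf u|^{3/2}.$$
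The variable $\sqrt{Z_1Z_2}(\sum Z_l)^{3/4}$ is integrable, so $\|\nabla_1\nabla_2F\|\le C|\mathbf y|^{3/2}$. This proves (S4).

If $F$ is replaced by $F_0$ in the definition of $\Delta$, the left side of (S2) becomes zero. Let $m$ and $m'$ be the smaller and the larger of $|y|,|y'|$. By (S4) and the integral defining $f^\circ$, the left side of (S2) is at most $Cmm'\min(m,m'^{3/2})$. Finally, $\min(m,m'^{3/2})\le m^{3/5}m'^{3/5}$. ∎

## S2. Proof of Proposition 5.3

By linear invariance, assume $\Sigma=I$, so that $\ell_i=|x_i|^2$. Let $x^{ij}$ be the frame after a meeting of $i$ and $j$. Let $S_i$ be the mean change of $\Phi$ when $x_i$ is split with parameter $U$. By Proposition 5.2(b), $\sum S_i=-2wk$. Put $I_{ij}=\mathbb E\Phi(x^{ij})-\Phi(x)-S_i-S_j$. Then
$$\mathcal G\Phi=2ak+\frac{N-1}N\sum_iS_i+\frac1N\sum_{i<j}I_{ij}=\frac1N\sum_{i<j}I_{ij}+O(\rho).$$
Call $i$ *heavy* if $|x_i|>1/10$, and *light* otherwise. There are at most $100k$ heavy agents. We show that
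$$|I_{ij}-\mathbb E_Z\Delta_B(x_i,x_j)|\le C|x_i||x_j|(\ell_i+\ell_j)+C\rho^{-1/4}\mathbf 1_{\{i,j\text{ both heavy}\}}.\tag{S5}$$
In every case, (S1) and Proposition 5.2(a) give $\mathbb E_Z|\Delta_B(x_i,x_j)|\le C|x_i||x_j|$.

*Case 1: both agents are light.* Let $B'$ be $B$ with the terms $i$ and $j$ omitted. Then $I_{ij}=\mathbb E_Z\Delta_{B'}(x_i,x_j)$. The remaining vectors satisfy $\sum x_lx_l^T\succeq0.98I$, so $\mathbb E|v|_{B'}^4\le C|v|^4$. Apply (S3) twice, using that $Z_i$ and $Z_j$ have mean $1$ and are independent of $B'$. This gives (S5).

Moreover, $\Phi(x)$ and $\Phi(x^{ij})$ both exceed $\mathbb E\ln\det B'$ by an amount between $0$ and $C(\ell_i+\ell_j)$. So the jump of $\Phi$ is at most $C(\ell_i+\ell_j)$ in modulus.

*Case 2: $i$ is heavy and $j$ is light.* Fix $U,V$. Let $x^0$ be the frame obtained by splitting $x_i$ and setting $x_j$ to zero. Then $\Sigma(x^0)\succeq0.49I$, so its least singular value is at least $0.7$. We reach $x^{ij}$ from $x^0$ by adding $Vx_j$ and $(1-V)x_j$ to the two fragments. We reach the frame in which only $x_i$ is split by restoring $x_j$. Along both straight paths, the least singular value stays at least $0.6$.

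Moving a vector $y_l$ of a frame with velocity $v$ changes $\ln\det B$ at the rate $2Z_ly_l^TB^{-1}v$. Its modulus is at most $2\sqrt{Z_l}|v|_B$, which has mean at most $C|v|$ along our paths. So $\Phi$ changes by at most $C|x_j|$ along each path. Also $|S_j|\le\mathbb E[\sqrt{Z_j}|x_j|_B]\le C|x_j|$. Hence $|I_{ij}|\le C|x_j|$, which gives (S5) because $|x_i|>1/10$. By Proposition 5.2(b), the jump of $\Phi$ is bounded by $C$.

*Case 3: both agents are heavy.* The $2\times2$ interaction matrix has norm at most $2$ and determinant $1-U-V$. Put $\Lambda=4|1-U-V|^{-2}\max(Z_i/Z_j,Z_j/Z_i)$. The new contribution of the pair to $B$ lies between $\Lambda^{-1}$ and $\Lambda$ times the old one, in the positive semidefinite order. It has rank at most two, so $\ln\det B$ changes by at most $2\ln\Lambda$. Thus
$$|\Phi(x^{ij})-\Phi(x)|\le C\big(1+\big|\ln|1-U-V|\big|\big).$$
Since $|S_i|,|S_j|\le1$, assumption (5.1) gives (S5).

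*Proof of (a).* Sum (S5) over pairs, using $\sum|x_i|\le\sqrt{Nk}$, and add the diagonal terms at a cost $O(\rho)$. With $y=B^{-1/2}x$, we obtain
$$\mathcal G\Phi=\frac1{2N}\mathbb E_Z\sum_{i,j}\Delta(y_i,y_j)+O\Big(\sqrt\rho\sum\ell_i^{3/2}+k\rho^{3/4}\Big).$$
Since $\Delta$ vanishes on both axes, $\Delta-\Delta^\circ$ is a sum of terms that are each linear in one of the variables. As $\sum y_i=0$, we may replace $\Delta$ by $\Delta^\circ$.

Proposition 5.2(a) gives $\mathbb E(\sum|y_i|^2)^2\le15k^2$. By (S2) and exchangeability, the main term is $-\beta N\,\mathbb E_ZJ(y)$, up to an error of at most
$$\frac CN\,\mathbb E\Big(\sum_i|y_i|^{8/5}\Big)^2\le CN\rho^{8/5}=Ck\rho^{3/5}.$$
Finally, $N\,\mathbb E|J(y)|\le Ck\sqrt\rho$ by Proposition 4.7(a), and $\sum\ell_i^{3/2}\le k$.

*Proof of (b).* Square the jump bounds of the three cases and sum them with rate $1/N$ per pair. Cases 1 and 2 contribute at most $C\sum\ell_i^2$. Case 3 contributes at most $Ck^2\rho^{-1/2}/N=Ck\sqrt\rho$.

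*Proof of (c).* Let $E_{ij}=\Sigma(x^{ij})-I$. Since $\Sigma$ is a martingale,
$$\mathcal G\ln\det\Sigma=\frac1N\sum_{i<j}\mathbb E[\ln\det(I+E_{ij})-\operatorname{tr}E_{ij}].$$
The matrix $E_{ij}$ has bounded norm and rank at most two, so the bracket is at most $-c(\operatorname{tr}E_{ij})^2$. We have
$$\operatorname{tr}E_{ij}=-2U(1-U)\ell_i-2V(1-V)\ell_j+b,\qquad|b|\le2\sqrt{\ell_i\ell_j}.$$
Hence $\mathbb E(\operatorname{tr}E_{ij})^2\ge2w^2(\ell_i^2+\ell_j^2)-4\ell_i\ell_j$. Summing over pairs gives (c).

The comparison in Case 3 is valid for every pair, and also for $\ln\det\Sigma$. So the jumps of both functions have uniformly bounded second moments. The total jump rate is constant, which justifies our uses of Dynkin's formula. ∎

## S3. Explicit constants

*The doubly stochastic rule.* Here $U$ and $V$ are independent and uniform, and $w=1/6$. With $r=|\xi|/\sqrt6$, take
$$\phi(\xi)=\frac{1+3r}{(1+r)^3},\qquad\text{so that}\qquad\mathbb E\phi(U\xi)=1-\frac{r^2}{(1+r)^2}.$$
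The second expression is the travelling wave of Ablowitz and Zeppetella [1] in a logarithmic variable. Both sides of (4.3) equal $(1+2r)^2/(1+r)^4$, and $\phi=1-\xi^2/2+O(|\xi|^3)$. By uniqueness this is the profile, and
$$\kappa=2\sqrt2\cdot6^{-3/2}\int_0^\infty\frac{dr}{(1+r)^4}=\frac1{9\sqrt3}.$$

*Rules with $U=V$.* The identity for $L$ in the proof of Proposition 5.2(b) shows that $\phi(\xi)=L(|\xi|)$. For $0<u<1$ and $-2<s<0$, termwise integration gives
$$\int_0^\infty(1-L(u\xi))(1-L((1-u)\xi))\,\xi^{s-1}d\xi=(1+s)\Gamma(s)\big[1-u^{-s}-(1-u)^{-s}+su(1-u)\big].$$
The identity extends analytically to $-4<s<0$. Letting $s\to-3$ yields
$$\kappa=\frac{2\sqrt2}3\,\mathbb E\big[U(1-U)+U^3\ln U+(1-U)^3\ln(1-U)\big].$$
For the midpoint rule, this is $(1-\ln2)/(3\sqrt2)$.
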